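\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[most]{tcolorbox}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Ps}{\mathbf{\Psi}}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\Dl}{\mathbf{\Delta}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\ave}{ave}
\begin{document}

\begin{center}
{\LARGE\bf Sharp Rates for Spatially Structured Vector Autoregressions Observed with Error on a Fine Grid}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\large\bf Abstract}\end{center}
Vector autoregressions with region-wise constant neighbor coefficients are intended for data with many sites and few time points. We determine how much of this promise survives measurement error. We consider a five-point stencil with absolute row sums bounded away from one, $n$ sites filling a fixed square, $T$ time points, Mat\'ern innovations of smoothness $\nu\in(0,1)$, and Gaussian errors of any fixed positive variance. For the exponential covariance the results are as follows. Exact recovery of subregions whose jumps are at least a small $\delta$ requires $T$ of order $n/\delta^2$, and a two-step instrumental variable method succeeds at that order. Without the errors, order $(\log n)/\delta^2$ suffices. When all inner sites are known to share one stencil, the minimax mean squared error is of order $1/(T\log n)$, whereas $1/(nT)$ is attainable without the errors. If the boundary sites follow an AR(1) model with a known coefficient different from the sum of the stencil, and $T\ge C\log n$, the order improves to $1/(T\sqrt n)$. Three outer layers of sites deliver this gain, and it disappears when order $\log n$ outer layers are unobserved. The first two rates are found for every $\nu\in(0,1)$, and the third holds for $\nu\in[1/2,1)$.

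\medskip\noindent{\bf Some key words:} Coefficient grouping; Edge effect; Infill asymptotics; Instrumental variables; Measurement error; Minimax lower bound.

\section{Introduction}

Gridded environmental records often contain far more sites than a general vector autoregressive (VAR) model can handle. \citet{YHG} addressed this by letting each site depend only on a few lagged neighbors, with coefficients that are constant over unknown subregions. For a fixed grid observed exactly, they proved that an adaptive fused Lasso finds the subregions and is asymptotically normal as $T\to\infty$. They intended the model for records that are large in space and short in time, and they left open the treatment of measurement error and the role of the edge sites.

We study these two questions together. The latent process and the observations are
\begin{equation}\label{eq:model}
\bm Z_t=\A\bm Z_{t-1}+\bm\epsilon_t,\qquad \bm Y_t=\bm Z_t+\bm\eta_t,\qquad t=1,\dots,T,
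\end{equation}
where $\bm Z_t$ is stationary, and the vectors $\bm\epsilon_t\sim\mathcal N_n(\bm0,\Ps)$ and $\bm\eta_t\sim\mathcal N_n(\bm0,\tau^2\I)$ are all independent. Our leading case has the ingredients of the simulation in \citet{YHG}: a five-point stencil, AR(1) boundary sites, and an exponential covariance on the unit square. We let the grid become fine and keep $\tau>0$ fixed.

In this case both benefits of spatial homogeneity are largely lost, whatever the estimator. Finding the subregions takes a number of time points proportional to the number of sites. Pooling a known region of $n$ sites gives a worst-case squared error of order $1/(T\log n)$. On the other hand, a mismatch between the boundary and inner dynamics creates a thin layer that is more informative than the whole interior, by a factor of order $\sqrt n/\log n$. Each lower bound is matched by an estimator up to a constant factor.

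Section~\ref{sec:lit} reviews related work. Section~\ref{sec:meth} gives the assumptions, the information bounds and the algorithm. Section~\ref{sec:res} states the rates, and Section~\ref{sec:dis} discusses their scope. All proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}

For sparse models, \citet{LW12} corrected the Lasso for noisy covariates, including covariates generated by a VAR. \citet{LKL20} developed estimation and testing for \eqref{eq:model} when $\Ps$ is a multiple of the identity. The closest minimax result is that of \citet{DD21}, who allowed a general $\Ps$. Their upper bound contains the factor $\lambda_{\max}(\Ps)+\tau^2$, and their lower bound the factor $\{\lambda_{\min}(\Ps)+\tau^2\}/\lambda_{\max}(\Ps)$. On a fine grid $\lambda_{\max}(\Ps)$ is of order $n$, so these bounds are at least a factor of order $n^2$ apart.

In continuous time, \citet{PR25} derived information bounds for stochastic evolution equations with normal generators observed under noise. They attained these bounds for a real parameter with commuting operators, and \citet{PR24} estimated a smooth diffusivity function. Our inequality \eqref{eq:master} is a discrete-time counterpart of their Hellinger bound and uses the same symmetric comparison of covariances. It does not require normal or commuting matrices. \citet{RST23} located a jump in the diffusivity of a stochastic heat equation observed without noise.

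For a single spatial field, it is well understood that a nugget hides the frequencies at which the spectrum falls below the noise level; see \citet{Stein99}, \citet{CSY00} and \citet{TZB21}. Our length $\ell$ below is that familiar cutoff. Edge sites on a lattice have classically been studied as a source of bias \citep{Guyon82}.

Our algorithm fits coefficients by making residuals nearly orthogonal to instruments. This idea goes back to \citet{AR49}, and the maximum-norm form appears in \citet{GT11}. The far-field expansion in its analysis is of the multipole type \citep{GR87}.

To our knowledge, the sharp series length for grouping under measurement error, the pooled rate for the stencil, and the change of rate caused by the edge are new.

\section{Methodology}\label{sec:meth}

\subsection{The Spatial VAR(1) Model with Measurement Error}

Let $D=\{1,\dots,L\}^2$, $n=L^2$ and $h=1/L$, so that site $s$ sits at $hs$ in the unit square. Let $d(s)$ be the number of grid steps from $s$ to the outermost layer. Sites with $d(s)=0$ are boundary sites, and the others are inner sites. Put $u_1=0$, let $u_2,\dots,u_5$ be the four unit steps, and write $S(s)=\{s+u_1,\dots,s+u_5\}$. The transition matrix acts by
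\[
(\A\bm z)(s)=\sum_{k=1}^5\alpha_k(s)z(s+u_k)\quad(s\text{ inner}),\qquad (\A\bm z)(s)=\alpha_1(s)z(s)\quad(s\text{ on the boundary}).
\]
Fix $\rho\in(0,1)$. The class $\mathcal P$ consists of all such matrices whose absolute row sums are at most $\rho$. The \emph{grouping} of $\A$ is
\[
\mathcal A=\{(k,s,s'): s,s'\text{ adjacent inner sites},\ \alpha_k(s)=\alpha_k(s')\}.
\]
The subclass $\mathcal P_\delta$ requires $|\alpha_k(s)-\alpha_k(s')|\ge\delta$ whenever this difference is non-zero for adjacent inner sites. The subregions may have any number and shape.

The innovations have the Mat\'ern covariance $\Ps_{ss'}=\psi(s-s')$, where
\[
\psi(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}\Big(\frac{h|x|}{\phi}\Big)^{\nu}K_\nu\Big(\frac{h|x|}{\phi}\Big),\qquad 0<\nu<1,\quad\phi>0.
\]
The exponential covariance is the case $\nu=1/2$. Throughout, $\nu,\phi,\rho$ and $\tau>0$ are fixed, and $n$ is sufficiently large. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on these four quantities but not on $n,T,\delta$ or $\A$.

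\subsection{Information Bounds}

The letter $r$ always denotes one of $1,2,4,\dots$. Define
\begin{equation}\label{eq:J}
\ell=L^{\nu/(1+\nu)},\qquad J_r=h^{4\nu}r^{4\nu-2},\qquad J=\sum_{r\le\ell}J_r .
\end{equation}
The number $J$ plays the role of the information per site and time point. The hardest direction at site $s$ is the discrete Laplacian $\bm b_s$, which equals $-4$ at $s$ and $1$ at its four neighbors. Informally, $\bm b_s'\bm\epsilon_t$ is hidden by the errors on $S(s)$ and must be inferred from other sites. Its covariance with a site at distance $r$ is of order $h^{2\nu}r^{2\nu-2}$. There are about $r^2$ such sites, so together they contribute $J_r$. When $\nu=1/2$, all scales contribute equally.

Two subfamilies of $\mathcal P$ give the lower bounds. In both, every boundary site has the same coefficient $\beta$. A \emph{diffusive} matrix is obtained from $\beta\I$ by adding $\theta(s)\bm b_s'$ to each inner row $s$. If $\A$ and $\B$ are diffusive, with the same $\beta$ and with functions $\theta$ and $\tilde\theta$, the Kullback--Leibler divergence between the laws of the data satisfies
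\begin{equation}\label{eq:kl1}
\KL(\A,\B)\lesssim TJ\sum_s\{\theta(s)-\tilde\theta(s)\}^2 .
\end{equation}
A \emph{homogeneous} matrix has the same stencil $\bm\alpha\in\mathbb R^5$ at every inner site. Let $\A$ and $\B$ be homogeneous, with the same $\beta$ and with stencils $\bm\alpha$ and $\bm\alpha+\theta\bm b$, where $\bm b=(-4,1,1,1,1)'$. If only the sites in $O\subset D$ are observed, then
\begin{equation}\label{eq:kl2}
\KL(\A,\B)\lesssim T\theta^2\sum_{s\in O}\{J+\rho^{d(s)}\}.
\end{equation}
Both inequalities are derived in the Appendix.

\subsection{Parameter Estimation by Distant Instruments}

For an inner site $s$ and $\bm a\in\mathbb R^5$, let $e_t(s,\bm a)=Y_t(s)-\sum_ka_kY_{t-1}(s+u_k)$. Given a finite family $\mathcal U$ of instrument series, we solve the linear program
\begin{equation}\label{eq:lp}
\min_{\|\bm a\|_1\le1}\ \max_{U\in\mathcal U}\ \Big|\ave_t\,e_t(s,\bm a)U_t\Big| .
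\end{equation}
The average runs over all $t$ for which the required observations lie in the stretch of data being used.

The instruments are supported on blocks at increasing distances from $s$. Choose signs $\sigma_1,\sigma_2$ pointing from $s$ towards the farther sides of the square, and set
\[
B_r=\{s+(\sigma_1y_1,\sigma_2y_2): y_1,y_2\in\{r,\dots,2r-1\}\},\qquad r\le\ell .
\]
These blocks are disjoint and consist of inner sites. Let $g(z)=|z|^{2\nu}$. For a multi-index $\gamma$ with $|\gamma|\le2$, let $\bm\chi_{r,\gamma}$ be the vector of least Euclidean norm that is supported on $B_r$ and satisfies
\begin{equation}\label{eq:chi}
\sum_y\chi_{r,\gamma}(y)=0,\qquad \sum_y\chi_{r,\gamma}(y)\,(\partial^{\gamma'}g)\Big(\frac{y-s}r\Big)=1\{\gamma'=\gamma\}\quad\text{for }|\gamma'|\le2 .
\end{equation}
It exists for large $r$ by Lemma~\ref{lem:far}. Let $\mathcal R=\{r:\sqrt\ell\le r\le\ell\}$. The family $\mathcal W(s)$ consists of all $\bm\chi_{r,\gamma}$ with $r\in\mathcal R$, together with the three sums
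\[
\bm w_\gamma=\sum_{r\in\mathcal R}(hr)^{2\nu}\bm\chi_{r,\gamma},\qquad|\gamma|=2 .
\]

Distant observations have passed through their own unknown dynamics. We therefore apply these weights to the residuals of a pilot fit. Put $q=\lceil(\log n)^2\rceil$.

\begin{tcolorbox}[breakable]
\textsc{Algorithm:}
\begin{enumerate}
\item Step I: Pilot fit on the first $\lfloor T/3\rfloor$ time points
\begin{enumerate}
\item For each inner $s$, solve \eqref{eq:lp} with the instruments $Y_{t-i}(x)$, for $1\le i\le q+2$ and $x\notin S(s)$.
\item Let the solutions be the inner rows of $\tilde\A$, and set its other rows to zero. If $\nu<1/2$, return the solutions as $\hat{\bm\alpha}(s)$ and stop.
\end{enumerate}
\item Step II: Refit on the last $\lfloor T/3\rfloor$ time points
\begin{enumerate}
\item To the instruments of Step I add $\bm w'(\bm Y_{t-1-i}-\tilde\A\bm Y_{t-2-i})/\|\bm w\|$, for $0\le i\le q$ and $\bm w\in\mathcal W(s)$.
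\item Solve \eqref{eq:lp} again and return the solution as $\hat{\bm\alpha}(s)$.
\end{enumerate}
\end{enumerate}
\end{tcolorbox}

The algorithm uses $\nu$ but not $\phi$, $\rho$ or $\tau$. Its analysis does not require the pilot to be consistent.

\section{Asymptotic Properties}\label{sec:res}

\subsection{Grouping Results}

\begin{thm}\label{thm:group}
Under the model of Section~\ref{sec:meth}, the following hold for $0<\delta\le\rho/8$.
\begin{enumerate}
\item Impossibility of grouping: if $T\le c\log n/(\delta^2J)$, every estimator $\hat{\mathcal A}$ has
\[\sup_{\A\in\mathcal P_\delta}\Pr(\hat{\mathcal A}\ne\mathcal A)\ge1/2.\]
This remains true when $\Ps$ and $\tau$ are known and there are just two connected subregions, with known stencils, each covering at least a third of the grid.
\item Uniform accuracy: if $T\ge\log n/J$, then for every $\A\in\mathcal P$, with probability at least $1-1/n$,
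\[\max_{s\ \mathrm{inner}}\|\hat{\bm\alpha}(s)-\bm\alpha(s)\|\le C\Big(\frac{\log n}{TJ}\Big)^{1/2}.\]
\item Consistency in grouping: if $T\ge C\log n/(\delta^2J)$, then merging adjacent estimates that differ by less than $\delta/2$ recovers $\mathcal A$ with probability at least $1-1/n$, for every $\A\in\mathcal P_\delta$.
\end{enumerate}
\end{thm}

\subsection{Estimation Results}

Now suppose that $\A$ is known to be homogeneous, and that $\Ps$, $\tau$ and $\beta\in(-\rho,\rho)$ are known. Let $\Theta$ be a fixed closed Euclidean ball of positive radius inside $\{\|\bm\alpha\|_1\le\rho\}$. For a set $O$ of observed sites, define
\[
\mathcal M(\Theta,O)=\inf_{\hat{\bm\alpha}}\sup_{\bm\alpha\in\Theta}\mathbb E\|\hat{\bm\alpha}-\bm\alpha\|^2 .
\]
Let $D_0=\{s:d(s)\ge2\log n/\log(1/\rho)\}$. This set omits a vanishing fraction of the sites.

\begin{thm}\label{thm:pool}
For $T\ge2$, the following hold with constants that may also depend on $\Theta$ and $\beta$.
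\begin{enumerate}
\item Interior sites: for every $\Theta$, $\mathcal M(\Theta,D_0)\asymp\min\{1,1/(nTJ)\}$.
\item Whole grid, matched boundary: if $\Theta$ is centered at $(\beta,0,0,0,0)'$, then $\mathcal M(\Theta,D)\asymp\min\{1,1/(nTJ)\}$. The minimax risk over all of $\{\|\bm\alpha\|_1\le\rho\}$ has the same order.
\item Whole grid, mismatched boundary: if $\nu\ge1/2$, $\sum_k\alpha_k\ne\beta$ throughout $\Theta$, and $T\ge C\log n$, then $\mathcal M(\Theta,D)\asymp1/(T\sqrt n)$. This order is attained from the sites with $d(s)\le2$.
\end{enumerate}
\end{thm}

Table~\ref{tab} evaluates the rates. The exponential covariance is the critical case. For any smoother field in our range, the interior risk increases with $n$ until it reaches a constant.

\begin{table}[ht]
\centering
\caption{Exact orders in Theorem~\ref{thm:group} and in parts 1 and 2 of Theorem~\ref{thm:pool}. The risk is capped at a constant.}\label{tab}
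\medskip
\begin{tabular}{c|c|c|c}
& $J$ & Length $T$ for grouping & Risk for one region\\\hline\hline
$0<\nu<1/2$ & $n^{-2\nu}$ & $\delta^{-2}n^{2\nu}\log n$ & $n^{2\nu-1}/T$\\\hline
$\nu=1/2$ & $n^{-1}\log n$ & $\delta^{-2}n$ & $1/(T\log n)$\\\hline
$1/2<\nu<1$ & $n^{-3\nu/(1+\nu)}$ & $\delta^{-2}n^{3\nu/(1+\nu)}\log n$ & $n^{(2\nu-1)/(1+\nu)}/T$\\\hline
\end{tabular}
\end{table}

When $\tau=0$, a length $T\ge C\delta^{-2}\log n$ suffices for grouping and risk $C/(nT)$ is attainable, for every $\nu\in(0,1)$. These two benchmarks follow from standard arguments, given at the end of the Appendix.

\subsection{Extensions}

A larger neighborhood can be costly under measurement error. For the nine-point stencil, replace $\bm b_s$ by the product of the second differences in the two coordinates. Its Fourier transform is at most $|\omega|^4$ in modulus, so \eqref{eq:Q} bounds its squared $\Q$-norm by $Ch^{4\nu}$. The derivation of \eqref{eq:kl1} then applies with $n^{-2\nu}$ in place of $J$. For the exponential covariance, the two-point argument for Theorem~\ref{thm:pool} gives a minimax risk of at least $c/T$, however many sites are observed.

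\section{Discussion}\label{sec:dis}

The lower bounds apply to every procedure, including any correction of the adaptive fused Lasso for measurement error. They do not contradict the theorem of \citet{YHG}, which concerns a fixed grid observed exactly. They show how far it can be carried to fine, noisy grids.

The gain in part 3 of Theorem~\ref{thm:pool} requires the boundary dynamics to be real. If the data are a central window of a larger homogeneous grid, the lower bound in part 1 applies, whatever model is fitted at the edge of the window.

Our analysis has several limits. The stencil acts in grid steps while the innovation range is fixed in space, and the results do not describe an expanding domain at fixed resolution. The constants depend on $\tau$, so we do not describe the transition as $\tau\to0$. We have not treated $\nu\ge1$ or adaptation to an unknown $\nu$. The estimators were built to establish the rates and have not been assessed numerically.

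\appendix
\section{Appendix}

\noindent\textbf{Preliminaries}:

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\bm v\|_{\mathbf M}^2=\bm v'\mathbf M\bm v$. Integrals are over $[-\pi,\pi]^2$ with respect to $d\omega/(2\pi)^2$, and $\hat v(\omega)=\sum_xv(x)e^{\mathrm i\omega'x}$. A vector in $\mathbb R^5$ is identified with a function on $\{u_1,\dots,u_5\}$. Note that $h^\nu=\ell^{-1-\nu}$, $\ell^2=o(L)$ and $n^{-3/2}\lesssim J=o(1)$.

The spectral density of $\psi$ on $\mathbb Z^2$ is a constant multiple of $h^{2\nu}\sum_{j\in\mathbb Z^2}(h^2/\phi^2+|\omega+2\pi j|^2)^{-1-\nu}$ \citep{Stein99}. Hence it satisfies
\begin{equation}\label{eq:f}
f(\omega)\asymp h^{2\nu}(h+|\omega|)^{-2-2\nu}.
\end{equation}
The series for $K_\nu$ gives $\psi(x)=P_1(|hx|^2)-|hx|^{2\nu}P_2(|hx|^2)$, with $P_1,P_2$ entire, $P_1(0)=1$ and $\kappa=P_2(0)>0$. Therefore
\begin{equation}\label{eq:psi}
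0\le1-\psi(x)\lesssim|hx|^{2\nu},\qquad \psi(rz)=1-\kappa(hr)^{2\nu}g_r(z).
\end{equation}
Here, for $r\le\ell$, the function $g_r-g$ and its derivatives up to order four are $O\{(hr)^{2-2\nu}\}$ on $1/2\le|z|\le4$.

For $\A\in\mathcal P$, the rows of $\A^j$ have $\ell_1$-norm at most $\rho^j$, and each column has at most $(2j+1)^2$ non-zero entries. Also, $\Ps$ has unit diagonal. Thus
\begin{equation}\label{eq:pow}
\|(\A')^j\bm v\|_1\le\rho^j\|\bm v\|_1,\qquad\|\A^j\|\le(2j+1)\rho^j,\qquad\|\bm v\|_{\Ps}\le\|\bm v\|_1 .
\end{equation}
For a scalar series $U$, let $\|U\|_*$ be the supremum of the standard deviation of $\sum_tx_tU_t$ over finitely supported $x$ with $\sum_tx_t^2=1$. This is a seminorm. Since $\bm Z_t=\sum_{j\ge0}\A^j\bm\epsilon_{t-j}$, we have $\|Y(x)\|_*\lesssim1$ at every site.

Let $\bm X$ and $\bm U$ be jointly Gaussian centered vectors of equal length, with covariances $\Sg_X$ and $\Sg_U$. Then $\bm X'\bm U$ is a quadratic form in a standard normal vector. Its matrix has squared Frobenius norm $\tr(\Sg_X\Sg_U)$ and squared operator norm at most $\|\Sg_X\|\|\Sg_U\|$. Consequently
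\begin{equation}\label{eq:var}
\Var(\bm X'\bm U)\le2\tr(\Sg_X\Sg_U).
\end{equation}
By the Hanson--Wright inequality \citep{RV13}, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:hw}
|\bm X'\bm U-\mathbb E\bm X'\bm U|\lesssim\{x\tr(\Sg_X\Sg_U)\}^{1/2}+x(\|\Sg_X\|\|\Sg_U\|)^{1/2}.
\end{equation}

\medskip\noindent\textbf{Derivation of \eqref{eq:kl1} and \eqref{eq:kl2}}:

Put $\mathbf V=\Ps+\tau^2\I$ and $\Q=\Ps^2\mathbf V^{-1}$, so that $\Q\preceq\Ps$. We first show that, for any $\A,\B\in\mathcal P$ and any observed set $O$,
\begin{equation}\label{eq:master}
\KL(\A,\B)\lesssim T\sum_{j\ge1}\sum_{s\in O}\big\|\text{row $s$ of }\A^j-\B^j\big\|_{\Q}^2 .
\end{equation}
Let $\mathbf H_A$ map $(\bm\epsilon_t)_{t\le T}$ to $(Z_t(s))_{1\le t\le T,\,s\in O}$, and let $\Ps,\mathbf V,\Q$ act separately at each time. By \eqref{eq:pow}, $\|\mathbf H_A\|\le C_0=\sum_{j\ge0}(2j+1)\rho^j$. The covariance of the data therefore satisfies
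\[
\Sg_A=\mathbf H_A\Ps\mathbf H_A'+\tau^2\I\succeq C_0^{-2}\mathbf H_A\mathbf V\mathbf H_A' .
\]
It follows that $\|\Sg_A^{-1/2}\mathbf H_A\mathbf V^{1/2}\|\le C_0$ and $\|\Sg_A^{-1/2}\|\le1/\tau$, and likewise for $\B$. With $\mathbf E=\mathbf H_A-\mathbf H_B$, we have $\Sg_A-\Sg_B=\mathbf H_A\Ps\mathbf E'+\mathbf E\Ps\mathbf H_B'$. Since $\Ps=\mathbf V^{1/2}\Q^{1/2}=\Q^{1/2}\mathbf V^{1/2}$,
\[
\KL(\A,\B)+\KL(\B,\A)=\tfrac12\big\|\Sg_A^{-1/2}(\Sg_A-\Sg_B)\Sg_B^{-1/2}\big\|_F^2\le2C_0^2\tau^{-2}\|\mathbf E\Q^{1/2}\|_F^2 .
\]
This is \eqref{eq:master}.

Next, maximizing separately at each frequency gives
\begin{equation}\label{eq:Q}
\|\bm v\|_{\Q}^2=\max_{\bm w}\,(2\bm v'\Ps\bm w-\bm w'\mathbf V\bm w)\le\int|\hat v|^2\frac{f^2}{f+\tau^2}.
\end{equation}
Because $|\hat b_s(\omega)|\le|\omega|^2$, \eqref{eq:f} yields, for every inner $s$,
\begin{equation}\label{eq:bQ}
\|\bm b_s\|_{\Q}^2\lesssim h^{2\nu}\int_{|\omega|\le1/\ell}|\omega|^{2-2\nu}+h^{4\nu}\int_{|\omega|>1/\ell}|\omega|^{-4\nu}\lesssim h^{4\nu}\ell^{4\nu-2}+\sum_{r\le\ell}J_r\lesssim J .
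\end{equation}

Let $\A$ and $\B$ be diffusive. The inner rows of $\A-\beta\I$ are $\theta(x)\bm b_x'$ with $|\theta(x)|\le\rho/4$, and its boundary rows vanish. The identity
\[
\A^i=\beta^i\I+\sum_{j<i}\beta^{i-1-j}\A^j(\A-\beta\I)
\]
expresses $\bm b_s'\A^i$ as a combination of the $\bm b_x'$ whose coefficients have $\ell_1$-norm at most $(1+2i)\rho^i$. Now use $\B^j-\A^j=\sum_{i<j}\B^{j-1-i}(\B-\A)\A^i$ with \eqref{eq:pow} and \eqref{eq:bQ}. This gives
\[
\|(\B^j-\A^j)\Q^{1/2}\|_F\lesssim j^3\rho^jJ^{1/2}\|\theta-\tilde\theta\|,
\]
and \eqref{eq:kl1} follows from \eqref{eq:master}.

Let $\A$ and $\B$ be homogeneous. For $j\le d(s)$, row $s$ of $\B^j-\A^j$ is the difference of the $j$th convolution powers of the two stencils, centered at $s$. It is therefore a combination of the $\bm b_x'$, with $x$ inner, whose coefficients have $\ell_1$-norm at most $|\theta|j\rho^{j-1}$. For $j>d(s)$, the $\ell_1$-norm of the row, and hence its $\Q$-norm, is at most $8|\theta|j\rho^{j-1}$. Summing the squares over $j$ gives \eqref{eq:kl2}.\qed

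\medskip\noindent\textbf{Properties of the Instruments}:

Fix an inner site $s$. For a vector $\bm v$ on $D$, define its moments about $s$ and their size at scale $r$ by
\[
\mu_\gamma(\bm v)=\sum_xv(x)\frac{(s-x)^\gamma}{\gamma!},\qquad N_r(\bm v)=\max_{|\gamma|\le2}r^{-|\gamma|}|\mu_\gamma(\bm v)| .
\]
A vector supported on $S(s)$ is determined by these moments, so for such a vector
\begin{equation}\label{eq:mom}
\|\bm v\|\lesssim\max_{|\gamma|\le2}|\mu_\gamma(\bm v)|\le r^2N_r(\bm v).
\end{equation}

\begin{lem}\label{lem:far}
There is a constant $r_0$ such that the following hold for $r_0\le r\le\ell$.
\begin{enumerate}
\item The vectors in \eqref{eq:chi} exist, with $\|\bm\chi_{r,\gamma}\|\lesssim1/r$ and $\|\bm\chi_{r,\gamma}\|_1\lesssim1$. Every $\bm w\in\mathcal W(s)$ satisfies $\|\bm w\|_{\Ps}\lesssim\|\bm w\|$.
\item Let $\bm v$ be supported within distance $R\ge1$ of $s$. Then
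\begin{equation}\label{eq:far1}
\bm\chi_{r,\gamma}'\Ps\bm v=-\kappa(hr)^{2\nu}\Big[r^{-|\gamma|}\mu_\gamma(\bm v)+O\big\{(hr)^{2-2\nu}N_r(\bm v)+(R/r)^3\|\bm v\|_1\big\}\Big].
\end{equation}
Moreover, for $y\in B_r$ and $y'\in D$,
\begin{equation}\label{eq:far2}
|(\Ps\bm v)(y')-(\Ps\bm v)(y)|\lesssim(hr)^{2\nu}|y'-y|^3\big\{N_r(\bm v)/r+(R/r)^3\|\bm v\|_1\big\}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
By reflection we may take $\sigma_1=\sigma_2=1$. We claim that the seven functions $1$ and $\partial^\gamma g$, $|\gamma|\le2$, are linearly independent on $[1,2]^2$. A relation there extends by analyticity to $\mathbb R^2\setminus\{0\}$. Homogeneity and parity then separate the constant and the three orders of derivative. The two first derivatives are clearly independent. If $\tr(\mathbf M\nabla^2g)\equiv0$ for a symmetric $\mathbf M$, then $(\tr\mathbf M)\I+(2\nu-2)\mathbf M=\bm0$. Taking the trace gives $\tr\mathbf M=0$, and so $\mathbf M=\bm0$. This proves the claim.

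The Gram matrix of the seven functions over $(B_r-s)/r$, divided by $r^2$, thus converges to a positive definite matrix. This gives existence and $\|\bm\chi_{r,\gamma}\|\lesssim1/r$, and the $\ell_1$ bound follows because $|B_r|=r^2$. If $\bm w_r$ is supported on $B_r$ and sums to zero, \eqref{eq:psi} gives
\[
\|\bm w_r\|_{\Ps}^2\lesssim(hr)^{2\nu}\|\bm w_r\|_1^2\le(r/\ell)^{2+2\nu}\|\bm w_r\|^2 .
\]
The triangle and Cauchy--Schwarz inequalities over $r$ complete part 1.

For part 2, first let $R\le r/4$. For real $z$ within $1/4$ of $[1,2]^2$, Taylor's formula for $g_r$ in \eqref{eq:psi} gives
\[
\sum_xv(x)\psi(s+rz-x)=\mu_0(\bm v)-\kappa(hr)^{2\nu}\Big\{\sum_{|\gamma|\le2}r^{-|\gamma|}\mu_\gamma(\bm v)\partial^\gamma g(z)+E(z)\Big\},
\]
where $|E|+|\nabla E|\lesssim(hr)^{2-2\nu}N_r(\bm v)+(R/r)^3\|\bm v\|_1$. Together with \eqref{eq:chi}, this gives \eqref{eq:far1}. The mean value theorem gives \eqref{eq:far2} when $|y'-y|\le r/4$.

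If $R>r/4$, then $|\bm\chi_{r,\gamma}'\Ps\bm v|\lesssim(hR)^{2\nu}\|\bm v\|_1$ by \eqref{eq:psi}, and $r^{-|\gamma|}|\mu_\gamma(\bm v)|\le(R/r)^{|\gamma|}\|\bm v\|_1$. Both are absorbed by the remainder in \eqref{eq:far1}. In the remaining cases of \eqref{eq:far2} with $y'\ne y$, we have $R|y'-y|>r/4$. The left side is then at most $C(hR|y'-y|)^{2\nu}\|\bm v\|_1$, which is at most $C(hr)^{2\nu}(R|y'-y|/r)^3\|\bm v\|_1$.
\end{proof}

\begin{lem}\label{lem:lp}
Let $\lambda=(\log n/T)^{1/2}\le1$. Suppose that $\mathcal U$ contains at most $n^2$ series, each with $\|U\|_*\lesssim1$. Suppose also that each $U_t$ is a fixed linear function of $\bm Y_{t-1},\dots,\bm Y_{t-q-2}$ that does not involve $Y_{t-1}(x)$ for $x\in S(s)$. Let $\hat{\bm a}$ solve \eqref{eq:lp} with at least $T/4$ terms in the average, and let $\bm v_0$ be $\bm\alpha(s)-\hat{\bm a}$ placed on $S(s)$. Then, with probability at least $1-n^{-3}$,
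\[
\max_{U\in\mathcal U}|\bm v_0'\Cov(\bm Z_{t-1},U_t)|\lesssim\lambda .
\]
\end{lem}

\begin{proof}
Let $\bm v(\bm a)$ be $\bm\alpha(s)-\bm a$ placed on $S(s)$. Then
\[
e_t(s,\bm a)=\bm v(\bm a)'\bm Z_{t-1}+\epsilon_t(s)+\eta_t(s)-\sum_ka_k\eta_{t-1}(s+u_k),
\]
so that $\mathbb E\,e_t(s,\bm a)U_t=\bm v(\bm a)'\Cov(\bm Z_{t-1},U_t)$. Apply \eqref{eq:hw} with $x=6\log n$ to each $U$ and each of the six observations in $e_t$. With the stated probability, all the averages in \eqref{eq:lp} are within $C\lambda$ of their means, uniformly over $\|\bm a\|_1\le1$. The means vanish at $\bm a=\bm\alpha(s)$, so they are at most $2C\lambda$ at the minimizer.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:group}}:

\emph{Part 1.} Take $\beta=0$. For $i=2,\dots,L-1$, let $\theta^{(i)}$ equal $\delta$ on the inner sites with first coordinate at most $\lfloor L/2\rfloor$ and at the site $(\lfloor L/2\rfloor+1,i)$, and let it equal zero elsewhere. The corresponding diffusive matrices lie in $\mathcal P_\delta$ and have distinct groupings of the stated kind. By \eqref{eq:kl1}, their pairwise divergences are at most $CTJ\delta^2$. Fano's inequality \citep[Chapter 2]{Tsy09} bounds the maximal error probability below by $1-(CTJ\delta^2+\log2)/\log(L-2)$. This is at least $1/2$ when $c$ is small.

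\emph{Part 2.} Here $\lambda^2\le J$, and $T$ is at least a positive power of $n$. Each average therefore has at least $T/4$ terms. For the error $\bm v_0$ of either step at site $s$, put
\[
\bm v_i=(\A')^i\bm v_0,\qquad\bm\xi_i=\Ps\bm v_i=\Cov(\bm\epsilon_{t-1-i},\bm Z_{t-1})\bm v_0 .
\]
The vector $\bm v_i$ is supported within $i+1$ steps of $s$, and $\|\bm v_i\|_1\le\rho^i\|\bm v_0\|_1$. If $x$ is at least three steps from $s$, then $\epsilon_{t-1-i}(x)$ is a bounded combination of values of $\bm Z_{t-1-i}$ and $\bm Z_{t-2-i}$ outside $S(s)$. Hence, whenever the conclusion of Lemma~\ref{lem:lp} holds for the instruments of Step I, such $x$ satisfy
\begin{equation}\label{eq:xi}
|\xi_i(x)|\lesssim\lambda\quad(i\le q),\qquad|\xi_i(x)|\le\rho^i\|\bm v_0\|_1\quad(i>q).
\end{equation}
For the pilot, this holds at all inner sites with probability at least $1-n^{-2}$.

\emph{The case $\nu<1/2$.} Apply \eqref{eq:far1} to $\bm v_0$, and use \eqref{eq:mom} and \eqref{eq:xi}. We obtain
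\[
N_r(\bm v_0)\lesssim\lambda(hr)^{-2\nu}+\{(hr)^{2-2\nu}+r^{-1}\}N_r(\bm v_0).
\]
Taking $r$ to be a large constant gives $\|\bm v_0\|\lesssim\lambda h^{-2\nu}\asymp\lambda J^{-1/2}$, as required. From now on $\nu\ge1/2$, so that $\lambda\lesssim h(\log n)^{1/2}$.

\emph{The pilot residuals.} Let $\Dl=\A-\tilde\A$. For an inner site $y$, let $m_j(y)$ be the sum of row $y$ of $\Dl\A^j$. That row is the vector $\bm v_j$ of the pilot at $y$. Take $x$ three steps from $y$. By \eqref{eq:psi}, $|m_j(y)-\xi_j(x)|\lesssim\rho^j\{h(j+4)\}^{2\nu}$. Since $\nu<1$, \eqref{eq:xi} gives
\begin{equation}\label{eq:mass}
\sum_{j\ge0}|m_j(y)|\lesssim q\lambda+\rho^q+h^{2\nu}\lesssim h^\nu .
\end{equation}
Subtract from the row its sum, placed at $y$. By \eqref{eq:psi}, what remains has $\Ps$-norm at most $C\rho^j\{h(j+1)\}^\nu$. Treating $\tilde\A$ as fixed and summing over $j$, we get $\|(\Dl\bm Z)(y)\|_*\lesssim h^\nu$. Now
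\begin{equation}\label{eq:resid}
\bm Y_t-\tilde\A\bm Y_{t-1}=\bm\epsilon_t+\Dl\bm Z_{t-1}+\bm\eta_t-\tilde\A\bm\eta_{t-1}.
\end{equation}
For $\bm w\in\mathcal W(s)$ we have $\|\bm w\|_{\Ps}\lesssim\|\bm w\|$ and $h^\nu\|\bm w\|_1\lesssim h^\nu\ell\|\bm w\|\le\|\bm w\|$. Also $\|\tilde\A\|\le\sqrt5$. So every instrument in Step II has $\|U\|_*\lesssim1$.

\emph{Decoupling the two steps.} Let $T_0=\lfloor T/3\rfloor$. Given $\bm Z_{T_0}=\bm z$ and the first stretch of data, the last stretch is Gaussian with means $\A^{t-T_0}\bm z$, where $t-T_0>T_0$. Its covariance does not depend on $\bm z$ and is at least $\tau^2\I$. Replacing $\bm Z_{T_0}$ by an independent copy thus changes the joint law by at most $C\sqrt n\rho^{T_0}\le n^{-2}$ in total variation. We may therefore treat the stretches as independent, condition on $\tilde\A$, and apply Lemma~\ref{lem:lp} to Step II at all sites. The total failure probability is at most $3n^{-2}$.

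\emph{The moments in Step II.} Now let $\bm v_i$ and $\bm\xi_i$ refer to the error of Step II at $s$. By \eqref{eq:resid} and Lemma~\ref{lem:lp},
\begin{equation}\label{eq:step2}
|\bm w'\tilde{\bm\xi}_i|\lesssim\lambda\|\bm w\|\quad(i\le q,\ \bm w\in\mathcal W(s)),\qquad\text{where}\quad\tilde{\bm\xi}_i=\bm\xi_i+\sum_{j\ge0}\Dl\A^j\bm\xi_{i+1+j}.
\end{equation}
Let $N_r^*=\sup_{i\ge0}N_r(\bm v_i)$. This is finite because $N_r(\bm v_i)\le(i+1)^2\rho^i\|\bm v_0\|_1$. For $r\in\mathcal R$ and $y\in B_r$, write
\[
(\Dl\A^j\bm\xi)(y)=m_j(y)\xi(y)+\sum_{y'}(\Dl\A^j)_{yy'}\{\xi(y')-\xi(y)\}.
\]
Bound the first term by \eqref{eq:xi} and \eqref{eq:mass}, and the second by \eqref{eq:far2}. The sum $\sum_j(j+1)^3\rho^j$ is finite, and $\rho^q$ is smaller than any fixed power of $1/n$. Hence
\[
|\tilde\xi_i(y)-\xi_i(y)|\lesssim h^\nu\lambda+(hr)^{2\nu}\big(N_r^*/r+r^{-3}\|\bm v_0\|\big).
\]
Put $\vartheta=(h\ell)^{2-2\nu}+\ell^{-1/2}$, which tends to zero polynomially in $n$. Combining the last display with \eqref{eq:far1} gives
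\begin{equation}\label{eq:key}
\bm\chi_{r,\gamma}'\tilde{\bm\xi}_i=-\kappa(hr)^{2\nu}\Big\{r^{-|\gamma|}\mu_\gamma(\bm v_i)+O\big(\vartheta N_r^*+r^{-3}\|\bm v_0\|\big)\Big\}+O(h^\nu\lambda).
\end{equation}

\emph{One scale at a time.} For $i\le q$, the left side of \eqref{eq:key} is $O(\lambda/r)$ by \eqref{eq:step2}, and $h^\nu\le1/r$. For $i>q$, we have $N_r(\bm v_i)\lesssim r^{-3}\|\bm v_0\|$ directly. Take the supremum over $i$ and $\gamma$, and absorb the term $\vartheta N_r^*$. Since $(hr)^{2\nu}=rJ_r^{1/2}$, the result is
\begin{equation}\label{eq:one}
r^2N_r^*\lesssim\lambda J_r^{-1/2}+\|\bm v_0\|/r .
\end{equation}
For the largest $r\in\mathcal R$ we have $J\lesssim J_r\log n\lesssim r^2J_r$. Hence, for $|\gamma|\le1$, the bound $|\mu_\gamma(\bm v_0)|\le rN_r^*$ gives
\begin{equation}\label{eq:fin}
|\mu_\gamma(\bm v_0)|\lesssim\lambda J^{-1/2}+\vartheta\|\bm v_0\| .
\end{equation}

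\emph{All scales together.} Let $|\gamma|=2$ and $i=0$. Multiply \eqref{eq:key} by $(hr)^{2\nu}$, and use \eqref{eq:one} and $rh^\nu\le\ell^{-\nu}\le\vartheta$. This gives
\[
(hr)^{2\nu}\bm\chi_{r,\gamma}'\tilde{\bm\xi}_0=-\kappa J_r\mu_\gamma(\bm v_0)+O\big(\vartheta\lambda J_r^{1/2}+\vartheta J_r\|\bm v_0\|\big).
\]
Sum over $r\in\mathcal R$. The left side becomes $\bm w_\gamma'\tilde{\bm\xi}_0$, which is $O(\lambda J^{1/2})$ by \eqref{eq:step2}, because $\|\bm w_\gamma\|^2\lesssim J$. On the right, $\sum_{r\in\mathcal R}J_r\asymp J$, since $J_r$ is non-decreasing. Also $\vartheta\sum_rJ_r^{1/2}\lesssim\vartheta(J\log n)^{1/2}\lesssim J^{1/2}$. So \eqref{eq:fin} holds for $|\gamma|=2$ as well. By \eqref{eq:mom}, $\|\bm v_0\|\lesssim\lambda J^{-1/2}$, which proves part 2.

\emph{Part 3.} For large $C$, the bound in part 2 is below $\delta/4$.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:pool}}:

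\emph{Lower bounds.} Compare the center $\bm\alpha$ of $\Theta$ with $\bm\alpha+\theta\bm b\in\Theta$. If their divergence is at most $1/2$, Pinsker's inequality and the two-point method \citep[Chapter 2]{Tsy09} give risk at least $c\theta^2$. On $D_0$ we have $\rho^{d(s)}\le n^{-2}\lesssim J$, so \eqref{eq:kl2} bounds the divergence in part 1 by $CnTJ\theta^2$. In part 2 both matrices are diffusive, and \eqref{eq:kl1} gives the same bound. In part 3, \eqref{eq:kl2} gives $CT\theta^2(nJ+L)\lesssim TL\theta^2$. In each case, take $\theta^2$ to be a small multiple of the claimed rate.

\emph{Upper bound in parts 1 and 2.} We construct an estimator that uses only sites with $d(s)\ge L/8$ and works for all $\|\bm\alpha\|_1\le\rho$. Let $p(\omega)=1-\{\sin^2(\omega_1/2)+\sin^2(\omega_2/2)\}/4$, and define
\[
F_r=(r/\ell)^{1+\nu}\,r^2(1-p)p^{r^2},\qquad W=\sum_{r\le\ell}F_r^2,\qquad\tilde W=\sum_{r\le\ell}(r/\ell)^{1+\nu}F_r .
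\]
Each $F_r$ is the transfer function of a symmetric spatial filter of radius $r^2+1=o(L)$, which we also denote by $F_r$. With $x=r|\omega|$, the factor $r^2(1-p)p^{r^2}$ lies between $cx^2e^{-Cx^2}$ and $Cx^2e^{-cx^2}$. Summing over $r$ and using \eqref{eq:f}, we find
\[
\begin{array}{ll}
W\asymp\tilde W\asymp f\asymp(\ell|\omega|)^{-2-2\nu}&\text{if }\ell|\omega|\ge1,\\[2pt]
W\asymp\tilde W^2\asymp(\ell|\omega|)^4\text{ and }f\gtrsim1&\text{if }\ell|\omega|\le1 .
\end{array}
\]
Since also $f\lesssim x^{-2-2\nu}$ and $2+2\nu<4$, it follows that
\begin{equation}\label{eq:W}
(1+f)\tilde W^2\lesssim fW,\qquad(1+f)^{1/2}F_r\lesssim(r/\ell)^{1+\nu}.
\end{equation}

Define symmetric $5\times5$ matrices by $\bm v'\mathbf G_0\bm v=\int fW|\hat v|^2$ and $\bm v'\mathbf G_1\bm v=\int W|\hat v|^2$. On $1\le|z|\le2$, the function $\hat v(z/r)$ is within $O(r^{-3}\|\bm v\|)$ of a quadratic polynomial. By \eqref{eq:mom}, that polynomial has a coefficient of modulus at least $cr^{-2}\|\bm v\|$. For $r$ between a large constant and $\ell$, the annulus $1\le r|\omega|\le2$ therefore contributes at least $cJ_r\|\bm v\|^2$ to $\bm v'\mathbf G_0\bm v$. Hence $\mathbf G_0\succeq cJ\I$.

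Let $D_1=\{x:d(x)\ge L/4\}$ and $N=(T-1)|D_1|\asymp nT$. Form arrays indexed by $2\le t\le T$, $r\le\ell$ and $x\in D_1$. The array $\bm X_0$ has entries $(F_r\bm Y_t)(x)$, and $\bm X_k$ has entries $(F_r\bm Y_{t-1})(x+u_k)$ for $k=1,\dots,5$. Set
\[
M_k(\bm a)=\frac1N\bm X_k'\Big(\bm X_0-\sum_{l=1}^5a_l\bm X_l\Big)+\tau^2(\mathbf G_1\bm a)_k,
\]
and let $\hat{\bm\alpha}$ minimize $\|\mathbf G_0^{-1/2}\bm M(\bm a)\|$ over $\|\bm a\|_1\le1$.

On these sites the filters commute with the stencil. Thus $\mathbb E\bm M(\bm a)=\mathbf G(\bm\alpha-\bm a)$, where $G_{kl}$ is $\mathbb E\bm X_k'\bm X_l/N$ computed with $\bm Z$ in place of $\bm Y$. Since $\Cov(\bm Z_t)\succeq\Ps$, we have $\mathbf G\succeq\mathbf G_0$. Therefore
\begin{equation}\label{eq:basic}
\|\mathbf G_0^{1/2}(\hat{\bm\alpha}-\bm\alpha)\|\le\|\mathbf G_0^{-1/2}\mathbf G(\hat{\bm\alpha}-\bm\alpha)\|\le2\sup_{\|\bm a\|_1\le1}\|\mathbf G_0^{-1/2}\{\bm M(\bm a)-\mathbb E\bm M(\bm a)\}\| .
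\end{equation}

To bound the right side, let $\bm w$ be supported on $\{d\ge L/8\}$. For $j\le L/8$, $(\A')^j\bm w$ is a combination of translates of $\bm w$, so its $\Ps$-norm is at most $\rho^j\|\bm w\|_{\Ps}$. For larger $j$, that norm is at most $\rho^jL\|\bm w\|$. Hence the space-time covariance of $\bm Y$ on these sites is at most $C\,\I_T\otimes(\I+\Ps)$. The bound \eqref{eq:var} is monotone in both covariances. So for $l=0,\dots,5$ and $\bm v\in\mathbb R^5$, the variance of $(\sum_kv_k\bm X_k)'\bm X_l$ is at most
\[
CT\iint|\hat v(\omega)|^2\{1+f(\omega)\}\{1+f(\tilde\omega)\}\Big\{\sum_rF_r(\omega)F_r(\tilde\omega)\Big\}^2\Big|\sum_{x\in D_1}e^{\mathrm i(\omega-\tilde\omega)'x}\Big|^2 .
\]
Apply the second inequality of \eqref{eq:W} at $\tilde\omega$, integrate over $\tilde\omega$ by Parseval's identity, and then apply the first inequality. The variance is at most
\[
CN\int|\hat v|^2(1+f)\tilde W^2\lesssim N\bm v'\mathbf G_0\bm v .
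\]
Taking $\bm v$ to be the columns of $\mathbf G_0^{-1/2}$ shows that the right side of \eqref{eq:basic} has second moment $O(1/N)$. The risk is thus $O\{1/(nTJ)\}$, and it never exceeds 4.

\emph{Upper bound in part 3.} At a boundary site $y$, put
\[
\zeta_t(y)=Y_t(y)-\beta Y_{t-1}(y)=\epsilon_t(y)+\eta_t(y)-\beta\eta_{t-1}(y).
\]
For $k=2,\dots,5$, let $E_k$ contain the inner sites $x$ such that $x+u_k$ lies on one side of the square and $x$ is at least three steps from the other sides. Then $|E_k|\asymp L$. Let $x^\dagger$ be the boundary site next to $x+u_k$ in a fixed direction along that side, so that $x^\dagger\notin S(x)$. For $i=1,2$, define
\[
M_{k,i}(\bm a)=\ave_{x\in E_k,\ 4\le t\le T}\{e_t(x,\bm a)-\zeta_t(x+u_k)\}\,\zeta_{t-i}(x^\dagger).
\]
Let $\hat{\bm\alpha}$ minimize the norm of this vector of eight moments over $\|\bm a\|_1\le1$. Only sites with $d\le2$ are used.

At $\bm a=\bm\alpha$, the first factor is $\epsilon_t(x)-\epsilon_t(x+u_k)$ plus measurement errors on $S(x)$. It is independent of the second factor, so $\mathbb E\bm M(\bm\alpha)=\bm0$. The array of first factors has a covariance matrix of bounded norm. Indeed, its $\epsilon$ part is independent over time, with trace $O(Lh^{2\nu})=O(1)$ at each time, and its $\eta$ part is a local filter with bounded coefficients. By \eqref{eq:var}, $\mathbb E\|\bm M(\bm\alpha)\|^2\lesssim1/(TL)$.

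Write $\bm M(\bm a)=\bm M(\bm\alpha)-\hat{\mathbf G}(\bm a-\bm\alpha)$. The entry of $\hat{\mathbf G}$ in row $(k,i)$ and column $l$ averages $Y_{t-1}(x+u_l)\zeta_{t-i}(x^\dagger)$. This product has mean $(\A^{i-1}\Ps)_{x+u_l,\,x^\dagger}$. Put $m=\sum_l\alpha_l$. By \eqref{eq:psi}, the mean is within $O(h^{2\nu})$ of
\[
1\quad\text{if }i=1,\qquad m+(\beta-m)1\{l=k\}\quad\text{if }i=2 .
\]
The limiting matrix determines $\sum_lv_l$ and $(\beta-m)v_k$, for $k=2,\dots,5$, from its action on $\bm v$. Its smallest singular value is therefore bounded below on $\Theta$.

The arrays entering $\hat{\mathbf G}$ consist of $O(L)$ series with bounded $\|\cdot\|_*$. Their covariances have norm $O(L)$ and trace $O(TL)$. By \eqref{eq:hw} with $x=cT$, the smallest singular value of $\hat{\mathbf G}$ is bounded below outside an event of probability $Ce^{-cT}$. Since $\|\hat{\mathbf G}(\hat{\bm\alpha}-\bm\alpha)\|\le2\|\bm M(\bm\alpha)\|$, the risk is at most $C/(TL)+Ce^{-cT}$. This is $O\{1/(TL)\}$ for $T\ge C\log n$.\qed

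\medskip\noindent\textbf{Benchmarks without Measurement Error}:

Let $\tau=0$. We use the following special case of Theorem 2.4 of \citet{Sim18}. Consider a regression of fixed dimension with adapted regressors $\bm X_t$ and conditionally $\mathcal N(0,\sigma^2)$ errors. Suppose that $|\bm v'\bm X_t|\ge a_0$ with conditional probability at least $0.3$ given the past, for every unit $\bm v$. Suppose also that $\sum_t\bm X_t\bm X_t'\preceq Ta_1^2\I$ with probability at least $1-\varepsilon$, where $a_1\ge a_0$ and $\varepsilon\le1/2$. Put $\Lambda=\log\{a_1/(a_0\varepsilon)\}$. If $T\ge C\Lambda$, the least squares error is at most $C(\sigma/a_0)(\Lambda/T)^{1/2}$ with probability at least $1-3\varepsilon$.

Take inner sites $s$ and $s'$ three steps apart, and regress $Z_t(s)-Z_t(s')$ on their ten lagged stencil values. Here $\sigma\lesssim h^\nu$ by \eqref{eq:psi}. We may take $a_0\asymp h^\nu$, because \eqref{eq:f} gives $\Ps\succeq ch^{2\nu}\I$. Markov's inequality allows $\varepsilon=n^{-3}$ with $a_1^2=Cn^3$. All stencils are thus estimated within $C(\log n/T)^{1/2}$ with probability at least $1-3n^{-2}$, which gives the grouping benchmark.

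For the risk benchmark, use the estimator in \eqref{eq:basic} with the single filter $F=h^{-\nu}(1-p)$. Then $F^2f$ is bounded above, and it is bounded below on $|\omega|\ge1$, so $\mathbf G_0\succeq c\I$. Since $\Ps\succeq ch^{2\nu}\I$, the argument after \eqref{eq:basic} bounds the covariance of the central data by $C\,\I_T\otimes\Ps$. The filtered arrays then have covariances of bounded norm, and \eqref{eq:var} gives risk $O\{1/(nT)\}$.\qed

\end{document}
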